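# FGMRES and GMRESR with three or more inner GMRES steps: independent convergence curves for positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare FGMRES and GMRESR when both use $m$ steps of GMRES as inner iteration, in exact arithmetic and without restarting or truncation. The two methods share their first outer step. We prove that, for every $m\ge3$, any two finite, positive, strictly decreasing sequences that agree up to that step are the residual norms of the two methods for one symmetric positive definite system. The condition number of this system is not controlled. If symmetry is dropped, the eigenvalues can be prescribed as well. For large Gaussian Wishart matrices, in contrast, the methods can be ranked. There a fixed number $k$ of GMRESR steps is asymptotically as good as $km$ steps of full GMRES, whereas for $m\ge3$ FGMRES is strictly worse at the second step.

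**Keywords:** FGMRES, GMRESR, inner-outer iteration, prescribed convergence, orthogonal polynomials.

**AMS(MOS) subject classification.** 65F10

## 1 Introduction

FGMRES [11] and GMRESR [13] solve $Ax=b$ by minimizing the residual over search directions supplied by an inner iteration, typically $m$ steps of GMRES. They differ in the vector that is passed to the inner iteration. FGMRES passes its latest orthonormal basis vector and GMRESR its latest residual.

In [16] Vuik relates these two vectors and observes that they are close when the residual drops quickly. This, together with experiments, leads to the expectation that the methods behave alike whenever FGMRES converges fast. Later work analyses FGMRES separately. The growth of the underlying subspaces is studied in [12], and residual bounds in terms of an inner tolerance are given in [4] and [5]. We know of no result that settles what the convergence of one method implies for the other.

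Prescribed convergence curves are known for CG [6], for full GMRES [3] and for restarted GMRES [2], [15]. In [4] an unsymmetric matrix is constructed for which FGMRES with inner GMRES attains a worst case bound. The closest result to ours is [8], where two curves are prescribed at once, for GMRES and weighted GMRES or for left and right preconditioning. There the weight or the preconditioner is a second free matrix. Restricting the matrix can remove the freedom to prescribe a curve: for normal matrices the cycle convergence of restarted GMRES is always sublinear [14].

In this paper we show that for $m\ge3$ any two finite, positive, strictly decreasing curves with a common first step occur together for FGMRES and GMRESR. A single symmetric positive definite (SPD) matrix suffices. For example, FGMRES may gain six digits in each of a hundred steps while GMRESR gains less than one digit in all its steps after the first. The reverse may also happen. So the expectation in [16] does not hold without further assumptions.

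The constructions for unsymmetric matrices use the free entries of a Hessenberg matrix, and these are not available here. We instead add $m-1$ large eigenvalues for each outer step. They give the two residual polynomials different large zeros. An eigenvalue placed between these zeros then controls the next step of each method separately.

Section 2 puts both methods in one form. Section 3 contains the main theorem, which also covers mixtures of the two search directions. In Section 4 we show that GMRESR asymptotically loses nothing against full GMRES on large Wishart matrices.

## 2 FGMRES and GMRESR with GMRES as inner iteration

In this section we describe a family of methods that contains FGMRES and GMRESR. All data are real, $\|\cdot\|$ is the Euclidean norm, and $x_0=0$. A method is specified by numbers $\sigma_k\in[0,1]$. The inner lengths $m_k$ are equal to $m$ unless stated otherwise.

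**Nested GMRES algorithm**

1. Start: $r_0=b$, $\;g_0=r_0/\|r_0\|^2$, $\;y_0=g_0$.
2. Iterate: for $k=1,2,\dots$
   - compute $z_k$ by $m_k$ steps of GMRES for $Az=y_{k-1}$, started from zero, and set $c_k=Az_k$;
   - let $r_k$ be the shortest vector in $r_0+\operatorname{span}\{c_1,\dots,c_k\}$, and stop if $r_k=0$;
   - set $g_k=r_k/\|r_k\|^2$ and $y_k=g_k-\sigma_kg_{k-1}$.

Thus $c_k$ is the orthogonal projection of $y_{k-1}$ onto $\operatorname{span}\{Ay_{k-1},\dots,A^{m_k}y_{k-1}\}$. Rescaling $y_{k-1}$ does not change the residuals. We write
$$V_k=\operatorname{span}\{r_0,c_1,\dots,c_k\},\qquad \pi_0=\|r_0\|^{-1},\qquad \pi_k=\bigl(\|r_k\|^{-2}-\|r_{k-1}\|^{-2}\bigr)^{1/2}.$$
Prescribing a positive, strictly decreasing convergence curve is the same as prescribing positive numbers $\pi_k$.

The following lemma restates the relations in [16, Section 4].

**Lemma 1**
Suppose that $r_0,c_1,\dots,c_k$ are linearly independent. Let $c_k^\perp$ be the component of $c_k$ perpendicular to $V_{k-1}$. Then
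$$g_k=g_{k-1}-\frac{(c_k,g_{k-1})}{\|c_k^\perp\|^2}\,c_k^\perp,\qquad \pi_k=\frac{|(c_k,g_{k-1})|}{\|c_k^\perp\|}. \tag{2.1}$$

**Proof**
The vector $g_k$ is the only element of $V_k$ that is perpendicular to $c_1,\dots,c_k$ and has inner product $1$ with $r_0$. The right-hand side of the first formula has these properties. The second formula follows from $\|g_k\|=\|r_k\|^{-1}$ and $c_k^\perp\perp g_{k-1}$. □

The choice $\sigma_k=0$ for all $k$ gives GMRESR. The choice $\sigma_k=1$ gives FGMRES as long as $\pi_k>0$, because $y_k$ is then a nonzero multiple of the basis vector $c_k^\perp/\|c_k^\perp\|$. We use the superscripts $GR$ and $FG$ for these methods.

Now let $A$ be SPD with simple eigenvalues $\lambda_j$, and let $b_j$ be the components of $b$ in an orthonormal eigenbasis. The measure $\mu$ with *nodes* $\lambda_j$ and *weights* $b_j^2$ satisfies $(p(A)b,q(A)b)=\int pq\,d\mu$. We use the same letter for a polynomial $p$ and the vector $p(A)b$.

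The normal equations of the inner iteration give
$$c_k=\bigl(1-\phi/\phi(0)\bigr)\,y_{k-1}, \tag{2.2}$$
where $\phi$ is the monic orthogonal polynomial of degree $m_k$ for the measure $\lambda y_{k-1}^2\,d\mu$. Its zeros are positive, so $\phi(0)\ne0$.

**Definition 1**
A run is *proper* if in each step the measure $\lambda y_{k-1}^2\,d\mu$ has at least $m_k$ support points, $c_k\notin V_{k-1}$, and $\pi_k>0$.

A proper run has no breakdown and never invokes the LSQR switch of [13]. Formulas (2.1) and (2.2) define $c_k$, $g_k$ and $y_k$ as polynomials of exact degree $m_1+\dots+m_k$. We always mean these polynomials, also when their degree exceeds the number of nodes. Their coefficients are smooth functions of the moments of $\mu$ up to order $2(m_1+\dots+m_k)$, and a run stays proper under small changes of these moments.

**Example 1**
Let $A$ be SPD of order $m+1$ with simple eigenvalues, and put $a_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. Lagrange interpolation gives $\sum_ja_jp(\lambda_j)=p(0)$ for $\deg p\le m$. We work in the eigenbasis and take products and quotients of vectors componentwise. If $y$ has no zero component, then $a/y$ is perpendicular to $Ay,\dots,A^my$ and $(a/y,y)=1$. So the inner residual for $y$ is a nonzero multiple of $a/y$. In particular, if all $b_j\ne0$, then
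$$g_1=a/b. \tag{2.3}$$

For GMRESR the second inner residual is therefore a multiple of $b$ (this alternation is known for restarted GMRES [1]). Up to scaling, $c_1=r_0-r_1$ and $c_2=r_1-\tau r_0$ with $|\tau|<1$. Hence $r_2^{GR}=0$.

For FGMRES put $s=a/b^2$, so that $y_1=(s-\pi_0^2)b$. For almost every $b$ the second inner residual is a multiple of $sb/(s-\pi_0^2)$. This vector lies in $V_1=\operatorname{span}\{b,sb\}$ only if the $s_j$ take at most two values. So $r_2^{FG}\ne0$ for $m\ge2$ and almost every $b$, however well conditioned $A$ is.

## 3 Prescribing the convergence curves of both methods

### 3.1 The main result

In this subsection we state the theorem and the induction hypothesis used to prove it.

**Theorem 1**
Let $m\ge3$ and $K\ge1$. Let $X$ and $Y$ be two methods of Section 2 with $\sigma_1^X\ne\sigma_1^Y$, for instance GMRESR and FGMRES. Let
$$f_0^X>f_1^X>\dots>f_K^X>0,\qquad f_0^Y>f_1^Y>\dots>f_K^Y>0,$$
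with $f_0^X=f_0^Y$ and $f_1^X=f_1^Y$. Then there are an SPD matrix $A$ of order $K(m-1)+2$ and a vector $b$ such that both runs are proper and
$$\|r_k^X\|=f_k^X,\qquad \|r_k^Y\|=f_k^Y,\qquad k=0,\dots,K.$$

We may assume that $\sigma_1^X<\sigma_1^Y$. A formula without a superscript applies to each method separately. Let $\hat\pi_0,\dots,\hat\pi_K$ be the values of $\pi_0,\dots,\pi_K$ that correspond to the prescribed curve. Put
$$\hat\pi_{K+1}=1,\qquad R_k=\sum_{j=k+1}^{K+1}\hat\pi_j^2 .$$

**Definition 2**
Consider a proper run of $k$ steps and a nonzero multiple $y$ of $y_k$. We define
$$N=(Ay,g_k),\qquad D=\operatorname{dist}(Ay,V_k),\qquad h=\int\lambda\,\phi^2\,\bar y_{k-1}^{\,2}\,d\mu .$$
Here $\bar y_{k-1}$ is the monic multiple of $y_{k-1}$, and $\phi$ is the polynomial in (2.2) for step $k$.

The ratio $D^2/N^2$ does not depend on the scaling of $y$. Also $h>0$, since otherwise $c_k=y_{k-1}\in V_{k-1}$.

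**Definition 3**
Let $2\le k\le K+1$. A measure $\mu$ with finitely many positive nodes is *$k$-admissible* if the runs of $X$ and $Y$ with inner lengths
$$m_1=\dots=m_{k-1}=m,\qquad m_k=m-1$$
are proper and have the following properties.

(a) For both methods $\pi_j=\hat\pi_j$ for $j\le k$. The derivative of the $2k$ numbers $\pi_0,\pi_1,\pi_2^X,\pi_2^Y,\dots,\pi_k^X,\pi_k^Y$ with respect to the nodes and weights has rank $2k$.

(b) For both methods $N^2>R_kD^2$.

(c) $h^X\ne h^Y$.

Property (b) keeps all the remaining reductions within reach, and (c) allows us to treat the two methods differently. The inner step omitted from step $k$ will be taken up by the eigenvalues that we add next.

### 3.2 One outer step with a group of large eigenvalues

In this subsection we compute the effect of $m-1$ large eigenvalues on a step of inner length $m-1$.

Let $\xi_1,\dots,\xi_{m-1}$ be distinct positive numbers, and put
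$$\Xi=\operatorname{diag}(\xi_i),\qquad F_i(x)=\prod_{j\ne i}(1-x/\xi_j),\qquad \ell_i=1/F_i(\xi_i).$$
For small $\varepsilon>0$ we set $L=\varepsilon^{-2}$ and $A_\varepsilon=A\oplus L\,\Xi$.

In the rest of Section 3, the notation $G\to G_0$ means that $G$ *extends smoothly to $\varepsilon=0$*, jointly in $\varepsilon$ and all other parameters, and has the value $G_0$ there. This property is preserved by sums, products, quotients with nonzero limiting denominator, and square roots of quantities with positive limit. It allows us to use the implicit function theorem at $\varepsilon=0$. The leading coefficient of a polynomial is denoted by $\operatorname{lc}$.

**Lemma 2**
Consider a proper run of $k$ steps for $A_\varepsilon$. Suppose that $r_0,c_1,\dots,c_k$ tend to the corresponding vectors of some proper run for $A$, padded with zeros. Let $y_\varepsilon$ be a multiple of $y_k$ with $y_\varepsilon\to y\oplus0$. Let $N$ and $D$ belong to $y$ and the run for $A$, and assume $N\ne0$. Suppose that the last $m-1$ components $t_i$ of $y_\varepsilon$ are nonzero and that
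$$q_i(\varepsilon):=\frac{\ell_i}{L\xi_it_i}\to q_i,\qquad q=(q_1,\dots,q_{m-1})^T\ne0 .$$
Put $U=1/\|q\|$ and $\chi=\|\Xi q\|^2\|q\|^2/(\Xi q,q)^2$.

Then for small $\varepsilon$ a further step of inner length $m-1$ is proper. The quantities $N',D',h'$ after this step satisfy $N'\ne0$ and
$$\pi_{k+1}^2\to\frac{N^2}{D^2+U^2}, \tag{3.1}$$
$$\pi_{k+1}^2\,\frac{D'^2}{N'^2}\to\chi\Bigl(1+\frac{D^2}{U^2}\Bigr)-1, \tag{3.2}$$
$$L^{3-2m}\operatorname{lc}(y_\varepsilon)^2\,h'\to\frac{(\det\Xi)^2}{(\Xi q,q)}. \tag{3.3}$$

**Proof**
We pass $y_\varepsilon$ to the inner iteration. The space $\operatorname{span}\{A_\varepsilon y_\varepsilon,\dots,A_\varepsilon^{m-1}y_\varepsilon\}$ has the basis
$$s_i=q_i(\varepsilon)\,A_\varepsilon F_i(A_\varepsilon/L)\,y_\varepsilon\to q_iAy\oplus e_i,\qquad i=1,\dots,m-1,$$
where $e_i$ is the $i$-th unit vector. The Gram matrix of this basis tends to the nonsingular matrix $I+\|Ay\|^2qq^T$, and $(s_i,y_\varepsilon)\to q_i(Ay,y)$. Hence the coefficient vector of $c_{k+1}$ in this basis tends to $\tau q$, where
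$$\tau=\frac{(Ay,y)}{1+\|Ay\|^2\|q\|^2}>0 .$$
With $u=q/\|q\|^2$ this gives
$$c_{k+1}\to\tau\|q\|^2\,(Ay\oplus u).$$
Since $\|u\|=U$ and $N\ne0$, the step is proper, and (3.1) follows from Lemma 1.

Let $v$ be the limit of $c_{k+1}^\perp/\|c_{k+1}^\perp\|$. Its second block is $u/\sqrt{D^2+U^2}$. By Lemma 1 the second block of $y_{k+1}$ tends to a nonzero multiple of $u$. So $A_\varepsilon y_{k+1}/L$ tends to a nonzero multiple of $f=0\oplus\Xi u$. In the limit $f\perp V_k$ and $g_{k+1}=g_k\pm\pi_{k+1}v$, and we have $(f,v)\ne0$. Therefore $N'\neq0$ and
$$\pi_{k+1}^2\frac{D'^2}{N'^2}\to\frac{\|f\|^2-(f,v)^2}{(f,v)^2},$$
which is (3.2).

Finally, let $p$ be the inner residual polynomial, so that $py_\varepsilon=y_\varepsilon-c_{k+1}$. The second block of this vector tends to $-\tau q$. Hence
$$L^{-1}(A_\varepsilon py_\varepsilon,py_\varepsilon)\to\tau^2(\Xi q,q).$$
Since $\operatorname{lc}(F_i)=(-1)^m\xi_i/\det\Xi$, the expansion of $c_{k+1}$ in the $s_i$ gives
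$$L^{m-2}\operatorname{lc}(p)\to(-1)^{m-1}\tau\,(\Xi q,q)/\det\Xi .$$
Now (3.3) follows from $\operatorname{lc}(y_\varepsilon)^2h'=(A_\varepsilon py_\varepsilon,py_\varepsilon)/\operatorname{lc}(p)^2$. □

### 3.3 The first two steps

In this subsection we start the induction. This is the only place where $\sigma_1^X\ne\sigma_1^Y$ is used.

**Lemma 3**
There is a $2$-admissible measure with $m+1$ nodes.

**Proof**
For positive parameters $p_0,p_1,\delta$ put $\Delta=p_0^2/\delta$ and
$$A=\begin{pmatrix}p_1^2&-p_0p_1\\-p_0p_1&p_0^2+\Delta/p_1^2\end{pmatrix},\qquad b=\begin{pmatrix}1/p_0\\0\end{pmatrix}.$$
This matrix is SPD with determinant $\Delta$. Its eigenvalues are simple, and $b$ has a nonzero component along both eigenvectors. One step of inner length $1$ gives $g_0=(p_0,0)^T$ and $g_1=(p_0,p_1)^T$, so $\pi_0=p_0$ and $\pi_1=p_1$. Since $V_1=\mathbb R^2$ and $Ag_1=(0,\Delta/p_1)^T$, the choice $y=y_1$ gives $D=0$ and $N=\Delta$ for both methods.

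Take $\xi_i=i$, and give the right-hand side the component $\zeta_i/(L\xi_i)$ at the node $L\xi_i$, where $\zeta_i\ne0$. We apply one step of inner length $m$ to $A_\varepsilon$. By (2.3), $g_1\to(p_0,p_1)^T\oplus0$. So $r_0$, $c_1$ and $y_\varepsilon=y_1$ converge as required in Lemma 2. Formula (2.3) also gives
$$L\xi_it_i\to\Delta\ell_i/\zeta_i-\sigma_1p_0^2\zeta_i .$$
Provided that these limits are nonzero, Lemma 2 applies to the second step and yields
$$\pi_2^2\to\sum_{i=1}^{m-1}\eta_i,\qquad \eta_i:=(Nq_i)^2=\frac{\zeta_i^2}{(1-\sigma_1\delta\zeta_i^2/\ell_i)^2}. \tag{3.4}$$
The polynomials $y_1^X$ and $y_1^Y$ have the same leading coefficient. So (3.3) gives
$$h^X/h^Y\to\sum_i i\,\eta_i^Y\Big/\sum_i i\,\eta_i^X. \tag{3.5}$$

We now choose the parameters at $\varepsilon=0$. Take $p_0=\hat\pi_0$ and $p_1=\hat\pi_1$. The sum in (3.4) is also smooth at $\zeta_2=\dots=\zeta_{m-1}=0$. There it has the prescribed value for both methods if
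$$\frac1{\zeta_1}-\sigma_1^X\frac{\delta\zeta_1}{\ell_1}=\frac1{\hat\pi_2^X},\qquad \sigma_1^Y\frac{\delta\zeta_1}{\ell_1}-\frac1{\zeta_1}=\frac1{\hat\pi_2^Y}.$$
This is a nonsingular linear system for $1/\zeta_1$ and $\delta\zeta_1/\ell_1$. Its solution is positive because $0\le\sigma_1^X<\sigma_1^Y$. Since $\ell_1>0$, we obtain $\zeta_1>0$ and $\delta>0$. The Jacobian of $(\pi_2^X,\pi_2^Y)$ with respect to $(\zeta_1,\delta)$ is nonsingular there. So for all small $\zeta_2,\dots,\zeta_{m-1}$ we can adjust $\zeta_1$ and $\delta$ to keep the prescribed values. The denominators in (3.4) then stay nonzero.

As $\zeta_2,\dots,\zeta_{m-1}$ tend to zero, $\chi$ tends to $1$. By (3.2) with $D=0$, property (b) holds in the limit when these parameters are small enough.

For (c) we use
$$\sum_i i\,(\eta_i^Y-\eta_i^X)=(\hat\pi_2^Y)^2-(\hat\pi_2^X)^2+\sum_{i\ge2}(i-1)(\eta_i^Y-\eta_i^X).$$
If $\hat\pi_2^X\ne\hat\pi_2^Y$, this is nonzero for all small $\zeta_2,\dots,\zeta_{m-1}$. Otherwise note that $\eta_2^Y\ne\eta_2^X$ for small $\zeta_2\ne0$. We fix such a $\zeta_2$, which is available since $m\ge3$, and take the remaining $\zeta_i$ nonzero and sufficiently small. In both cases the limit in (3.5) differs from $1$.

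Fix these nonzero $\zeta_2,\dots,\zeta_{m-1}$. At $\varepsilon=0$ the map $(p_0,p_1,\zeta_1,\delta)\mapsto(\pi_0,\pi_1,\pi_2^X,\pi_2^Y)$ takes the prescribed value and has a nonsingular Jacobian. The implicit function theorem gives (a) for small $\varepsilon>0$. Properties (b) and (c) follow by continuity. □

### 3.4 Adding a step

In this subsection we extend both curves by one step.

**Lemma 4**
Let $2\le k\le K$. If there is a $k$-admissible measure, then there is a $(k+1)$-admissible measure with $m-1$ more nodes.

**Proof**
Let $\mu$ be $k$-admissible. We call the runs of Definition 3 the *old* runs. In these runs $y_k$ has degree $d=km-1$. Let $y$ be its monic multiple, and let $N,D,h$ be as in Definition 2.

Take $\xi_i=i$ for $i\ge2$, and parameters $\xi_1\in(0,2)$ and $w,\omega>0$. We form $\mu_\varepsilon$ by adding to $\mu$

- the nodes $L\xi_i$, $2\le i\le m-1$, each with weight $\omega L^{-2d-1}$;
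- the node $L\xi_1$ with weight $wL^{-2d-2}$.

Put $M_j=\omega\sum_{i\ge2}\xi_i^{2d+j}$, which is positive because $m\ge3$. The moments of $\mu_\varepsilon$ of order at most $2d$ tend to those of $\mu$, and
$$\int\lambda^{2d+1}d\mu_\varepsilon\to\int\lambda^{2d+1}d\mu+M_1,\qquad L^{-1}\!\int\lambda^{2d+2}d\mu_\varepsilon\to M_2. \tag{3.6}$$
We run each method on $\mu_\varepsilon$ for $k$ steps of inner length $m$, followed by one step of inner length $m-1$.

*The first $k$ steps.* The polynomials of the first $k-1$ steps depend only on moments of order at most $2d$, so they tend to the old ones.

Let $\phi_j$ be the monic orthogonal polynomials for $d\nu=\lambda\bar y_{k-1}^{\,2}\,d\mu_\varepsilon$. The degree of $\bar y_{k-1}$ is $d-m+1$. So $\phi_{m-1}$, $\phi_{m-2}$ and $\int\phi_{m-2}^2\,d\nu$ also depend only on moments of order at most $2d$, and they tend to their old values. By (3.6),
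$$\int\phi_{m-1}^2\,d\nu\to h+M_1,\qquad L^{-1}\!\int\lambda\phi_{m-1}^2\,d\nu\to M_2 .$$
In the recurrence $\phi_m=(\lambda-\alpha)\phi_{m-1}-\beta\phi_{m-2}$, the coefficient $\beta$ therefore has a finite limit, and
$$\alpha/L\to\theta:=\frac{M_2}{h+M_1}. \tag{3.7}$$

It follows that
$$-\phi_m/\alpha=(1-\lambda/\alpha)\phi_{m-1}+(\beta/\alpha)\phi_{m-2}$$
tends coefficientwise to the old polynomial $\phi_{m-1}$. By (2.2), $c_k$ tends coefficientwise to the old $c_k$. Moreover, $L$ times the ratio of its coefficients of $\lambda^{d+1}$ and $\lambda^d$ tends to $-1/\theta$. The components of $r_0,c_1,\dots,c_k$ at the new nodes are thus $O(\varepsilon)$. So these vectors tend to the old ones padded with zeros, the first $k$ steps are proper, and $\pi_0,\dots,\pi_k$ tend to their old values.

Let $y_\varepsilon$ be $y_k$ divided by its coefficient of $\lambda^d$. It is a combination of $c_k$ and polynomials of degree less than $d$, with convergent coefficients. Hence $y_\varepsilon\to y\oplus0$ as a vector, and
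$$L^{-d}y_\varepsilon(Lx)\to x^d(1-x/\theta),\qquad L\operatorname{lc}(y_\varepsilon)\to-1/\theta. \tag{3.8}$$
By (c) and (3.7) we have $\theta^X\ne\theta^Y$. So the two methods now have different zeros of order $L$.

*Step $k+1$.* Assume that $\theta<2$ and $\theta\ne\xi_1$ for both methods. This is arranged below. By (3.8), the new components of $y_\varepsilon$ satisfy
$$Lt_1\to\sqrt w\,\xi_1^d(1-\xi_1/\theta),\qquad L^{1/2}t_i\to\sqrt\omega\,\xi_i^d(1-\xi_i/\theta)\quad(i\ge2),$$
and all these limits are nonzero. So Lemma 2 applies with $q_i=0$ for $i\ge2$. Then $\chi=1$ and
$$U=E\,|1-\xi_1/\theta|,\qquad E=\sqrt w\,\xi_1^{d+1}/\ell_1>0. \tag{3.9}$$
The factor $E$ is the same for both methods.

*Choice of the parameters at $\varepsilon=0$.* By (3.1), the limit of $\pi_{k+1}$ equals $\hat\pi_{k+1}$ if $U$ equals
$$\hat U=\bigl(N^2/\hat\pi_{k+1}^2-D^2\bigr)^{1/2}.$$
This number is positive by (b), since $R_k\ge\hat\pi_{k+1}^2$.

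We first choose $\omega$. Both values of $\theta$ tend to zero with $\omega$, because $h>0$. By (c), the ratio $\theta^X/\theta^Y=(h^Y+M_1)/(h^X+M_1)$ is strictly monotone in $\omega$. So we can fix $\omega$ such that
$$\theta^X<2,\qquad\theta^Y<2,\qquad\theta^X\hat U^X\ne\theta^Y\hat U^Y. \tag{3.10}$$

Suppose that $\theta^X<\theta^Y$; the other case is symmetric. The equations
$$E\xi_1/\theta^X-E=\hat U^X,\qquad E-E\xi_1/\theta^Y=\hat U^Y$$
form a nonsingular linear system for $E$ and $E\xi_1$. Adding them shows that $E\xi_1>0$, and the second then shows that $E>0$. Hence $\theta^X<\xi_1<\theta^Y$, and (3.9) determines $w>0$. With this choice both methods have the prescribed limit of $\pi_{k+1}$. The Jacobian of these two limits with respect to $(w,\xi_1)$ is nonsingular.

*Admissibility.* Let the old nodes and weights vary together with $(w,\xi_1)$. At $\varepsilon=0$ the first $2k$ numbers in (a) do not depend on $(w,\xi_1)$. The derivative of all $2k+2$ numbers is therefore block triangular and has full rank. By the implicit function theorem, (a) holds with $k+1$ in place of $k$ for small $\varepsilon>0$. The parameters for which it holds tend to those just chosen.

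For these limiting parameters, (3.2) gives
$$R_{k+1}\frac{D'^2}{N'^2}\to\frac{R_{k+1}D^2}{N^2-\hat\pi_{k+1}^2D^2}<1,$$
because $R_{k+1}+\hat\pi_{k+1}^2=R_k$. By (3.3), (3.8) and (3.10),
$$\frac{h'^X}{h'^Y}\to\Bigl(\frac{\theta^X\hat U^X}{\theta^Y\hat U^Y}\Bigr)^2\ne1 .$$
So (b) and (c) hold as well for small $\varepsilon$. □

### 3.5 Proof of the theorem and consequences

**Proof of Theorem 1**
Lemma 3 and $K-1$ applications of Lemma 4 give a $(K+1)$-admissible measure with $K(m-1)+2$ nodes. Let $A$ be the diagonal matrix of its nodes, and let $b$ contain the square roots of its weights. The first $K$ steps of both runs have inner length $m$. By (a) they have the prescribed residual norms. □

As in [3], the spectrum can be prescribed too if symmetry is not required.

**Corollary 1**
Under the assumptions of Theorem 1, let $n\ge Km+1$ and let $\psi$ be a real monic polynomial of degree $n$ with $\psi(0)\ne0$. Then both curves also occur for a real matrix with characteristic polynomial $\psi$.

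**Proof**
Add nodes with small positive weights to the measure above until it has $n$ nodes. By (a) and the implicit function theorem, the other nodes and weights can be adjusted to keep both curves. Now $b,Ab,\dots,A^{n-1}b$ is a basis. Let $\tilde A$ be the companion matrix of $\psi$ in this basis. Then $p(\tilde A)b=p(A)b$ for $\deg p\le Km$. So the first $K$ steps of either method are the same for $\tilde A$ and $A$. □

**Remarks**

- Theorem 1 covers combinations of search directions such as those proposed in [16]. It even applies to GMRESR and the method that uses the FGMRES direction in the second step only.
- One may choose $\sigma_k$ from the residual norms computed so far, in the spirit of [7]. Along a prescribed curve these choices are known in advance, so Theorem 1 still applies. Every such rule differs in $\sigma_1$ from FGMRES or from GMRESR. So for $m\ge3$ it can be beaten by an arbitrary margin by one of them on an SPD system.
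- Our matrices have widely separated eigenvalues, and the proof gives no bound on the condition number $\kappa$. A bound independent of the curves is impossible. Indeed, each GMRESR step multiplies the residual norm by at most $((\kappa-1)/(\kappa+1))^m$.

## 4 Problems for which GMRESR is as fast as full GMRES

By Theorem 1, a ranking of the two methods needs more information about the system. In this section we give such a ranking for a standard random model.

After $k$ outer steps, both residuals are polynomials of degree at most $km$ with value $1$ at zero. So neither method can beat $km$ steps of full GMRES. The choice of $m$ in [13] is based on the assumption that GMRESR comes close to this limit. We give a case where it attains the limit. Here the algorithm is read as acting on polynomials in $L^2(\mu)$.

**Lemma 5**
Let $\mu$ have infinite compact support in $(0,\infty)$. Suppose that the monic orthogonal polynomials of $\lambda\,d\mu$ satisfy
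$$P_{j+1}=(\lambda-\alpha)P_j-\beta P_{j-1},\qquad j\ge1,$$
with constants $\alpha$ and $\beta$. Then for all $m$ and $k$, the residual $r_k^{GR}$ equals the residual $P_{km}/P_{km}(0)$ of $km$ steps of full GMRES.

**Proof**
Define the scaled Chebyshev polynomials $C_0=2$, $C_1=\lambda-\alpha$ and $C_{i+1}=(\lambda-\alpha)C_i-\beta C_{i-1}$. Induction on $i$ gives the usual product formula
$$C_iP_j=P_{j+i}+\beta^iP_{j-i},\qquad 0\le i\le j. \tag{4.1}$$

We prove the assertion together with $V_k=\operatorname{span}\{P_0,P_m,\dots,P_{km}\}$. Both are clear for $k=1$. Suppose that they hold for $k$, and put $j=km$. For every polynomial $p$ of degree less than $m$, formula (4.1) gives
$$\int C_m\,p\,P_j^2\,\lambda\,d\mu=\int P_{j+m}\,(pP_j)\,\lambda\,d\mu+\beta^m\!\int(pP_{j-m})\,P_j\,\lambda\,d\mu=0 .$$
So the polynomial $\phi$ in (2.2) is $C_m$. By (4.1), $V_{k+1}=V_k+\operatorname{span}\{P_{j+m}\}$. The outer iteration minimizes over all polynomials in $V_{k+1}$ with value $1$ at zero, and these include the full GMRES residual. □

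**Theorem 2**
Let $W$ be an $n\times n'$ matrix with independent standard normal entries. Let $A=WW^T/n'$, and let $b$ be a unit vector independent of $W$. Fix $m,k\ge1$, and let $n\to\infty$ with $n/n'\to\rho\in(0,1)$. Then, in probability,
$$\|r_k^{GR}\|^2\longrightarrow\Bigl(\sum_{i=0}^{km}\rho^{-i}\Bigr)^{-1},$$
which is also the limit for $km$ steps of full GMRES. If $m\ge3$, then $\|r_2^{FG}\|$ converges in probability to a strictly larger limit than $\|r_2^{GR}\|$.

**Proof**
We use two known facts [9], [10]. First, each moment $b^TA^jb$ converges in probability to the corresponding moment of the Marchenko–Pastur law
$$d\mu=\frac{\sqrt{4\rho-(\lambda-1-\rho)^2}}{2\pi\rho\lambda}\,d\lambda,\qquad|\lambda-1-\rho|\le2\sqrt\rho .$$
Second, the squared minimal residual of degree $j$ for this law is $(\sum_{i=0}^j\rho^{-i})^{-1}$.

The measure $\lambda\,d\mu$ is a semicircle law. So Lemma 5 applies with $\alpha=1+\rho$, $\beta=\rho$ and $P_1=\lambda-\alpha$. The GMRESR run for $\mu$ is proper, so its residual norms depend continuously on the moments. This proves the first assertion.

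The norm $\|r_2^{FG}\|$ is also continuous in the moments, since $c_2\notin V_1$ by degree. It remains to show that $P_{2m}\notin V_2$ for FGMRES. Here $y_1$ is a multiple of $P_m-\gamma$ for a constant $\gamma\ne0$. By (2.2), every element of $V_2$ is congruent to a constant modulo $P_m-\gamma$. On the other hand, (4.1) and $C_m=P_m-\rho P_{m-2}$ give
$$P_{2m}\equiv\gamma^2-\rho^m-\gamma\rho P_{m-2}\pmod{P_m-\gamma}.$$
For $m\ge3$ this remainder is not constant. Since the minimal residual polynomial is unique, $\|r_2^{FG}\|$ is strictly larger than the minimum. □

## 5 Conclusions

With three or more inner GMRES steps, the convergence curve of FGMRES does not restrict that of GMRESR after their common first step, and conversely. Every pair of finite, positive, strictly decreasing curves with that common step occurs for an SPD matrix. The same holds for any two mixtures of the search directions that differ in the second step. A comparison of the methods must therefore use more than definiteness or the observed speed of one of them.

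For large Gaussian Wishart matrices such a comparison is possible. For a fixed number of steps GMRESR asymptotically attains the residual of full GMRES, and for $m\ge3$ FGMRES misses it at the second step.

All results are for exact arithmetic. For $m=1$ the two methods coincide on SPD systems. We do not know whether Theorem 1 holds for $m=2$, or which pairs of curves remain possible when the condition number is bounded.
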